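# Learning Any Multi-Head Attention Layer with Finite-Precision Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of multi-head softmax attention from value queries whose answers are inexact. Recent work recovers the heads from exact outputs. Its guarantee for inexact outputs depends on the conditioning of the target, and no model-independent bound on the parameter error is possible. We show that the function computed by the layer can nevertheless always be learned. For every model with $H$ heads, token dimension $d$, score matrices of norm at most $B$ and value vectors of norm at most one, our algorithm returns an attention layer that is within $\epsilon$ of the target on every sequence of at most $N$ tokens from the unit ball. We assume no separation, rank or genericity condition. The algorithm takes time polynomial in $d$, $H$, $B$, $\log N$ and $1/\epsilon$, tolerates adversarial output errors of inverse-polynomial size, and increases the number of heads by only a polylogarithmic factor. It remains polynomial when the queries have any prescribed length $n\ge3$. The number of bits of precision then grows by a factor of $\log N/\log n$, and we prove that this factor is optimal. Finally, we show that query tokens of polynomially large norm are necessary, and that adding a ReLU feed-forward network of width six forces superpolynomially many short queries, even with exact outputs.

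## 1 Introduction

A Transformer combines information across tokens through multi-head attention (Vaswani et al. 2017). Bhattamishra et al. (2026) learn a single head from value queries, and Kim and Kim (2026) learn any number of heads from exact real outputs. The multi-head algorithm relies on rational interpolation, which is very sensitive to output errors. In their experiments with binary64 outputs, it succeeds on none of 100 random models with $d=3$ and $H=8$. They also prove that no algorithm has a model-independent bound on its parameter error, because nearby heads can almost cancel. We ask whether every attention layer can still be learned efficiently, as a function, from outputs of modest precision.

Head $h$ has a score matrix $W_h$ and a value vector $v_h$. Without separation assumptions, the heads may form nested clusters at every scale, so we do not try to separate them. We filter the oracle so that only the heads in one small, randomly placed cell remain. Either these heads have nearly proportional score matrices, or they all have nearly rank one. In the first case we find the common direction and fit the cell by a one-dimensional linear program. Cells of the second kind are left for a second pass, in which the rank-one structure permits a further filter. The fitted heads need not resemble the true ones. An extrapolation inequality shows that they compute nearly the same function, even on sequences much longer than the queries.

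**Contributions.** Let $P=10dHB\log N/(\epsilon\delta)$, where $\delta$ is the failure probability, and let $\kappa=\log N/\log n$.

1. **Learning every attention layer.** For any $3\le n\le N$, we learn every bounded model to uniform error $\epsilon$ on sequences of length at most $N$. The algorithm uses $P^{O(1)}$ time, $P^{O(1)}$ queries of length at most $n$, and $O(\kappa\log P)$ bits of precision. Its output has $O(H\log N\log^2P)$ heads (Theorem 5.2). Thus $O(\log P)$ bits suffice when $n\ge N^{0.01}$, and $O(\log N\log P)$ bits suffice with three-token queries.

2. **Necessary precision and token norm.** The precision $\kappa\log P$ is optimal up to a constant factor in the worst case (Theorem 5.4). With query tokens of norm at most $d^{1/2-\Omega(1)}$, uniform learning from inverse-polynomial errors requires superpolynomially many tokens (Theorem 5.5).

3. **No extension to a one-layer Transformer with ReLU.** Suppose six bias-free ReLU units follow the attention layer. Then uniform learning from queries of length at most $\sqrt d$ requires $\exp(\Omega(\sqrt d))$ queries, even with exact outputs (Theorem 5.6).

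The proofs of two lemmas are given in Appendices A and B of the supplementary material.

## 2 Related Work

**Learning Neural Networks with Queries.** Chen, Klivans and Meka (2021) learn every one-hidden-layer ReLU network from exact queries, to small Gaussian square loss. We take from them the aim of learning the function when the parameters are out of reach, and the idea of treating nearly parallel units as one group. Fornasier, Vybíral and Daubechies (2018) find ridge directions from derivatives. Our filter uses the classical fact that the Fourier transform of a ridge function lies on a line. Liu (2025) uses this fact to learn sums of ridge functions with separated directions from noisy queries. An attention head is not a ridge function, since its score is a bilinear form of arbitrary rank. It also has no bias along which a query could translate its activation freely.

**Learning Attention with Queries.** Bhattamishra et al. (2026) handle one head, with exact or approximate outputs. Kim and Kim (2026) introduce the repeated-token queries that we use, and recover the canonical heads from exact outputs. They prove that three tokens suffice for identifiability, although their algorithm uses $2H+1$. Wang et al. (2026) also give a polynomial-time extraction of a canonical representative. Zhang et al. (2026) recover orthogonal heads, with error bounds that depend on a spectral gap. Zheng et al. (2026) demonstrate low-precision extraction of a particular pretrained Transformer. To our knowledge, no earlier polynomial-time guarantee with inexact outputs covers all bounded multi-head models.

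**Learning Attention from Examples.** Chen and Li (2025) learn nondegenerate layers from random sign inputs in time $(dN)^{O(H^3)}$. Under a variant of the learning-with-rounding assumption, they rule out polynomial-time learning of all polynomially bounded layers from such examples. Our result shows that real-valued queries remove this barrier, even when the answers are inexact.

Table 1 compares the closest results.

| Result | Access | Assumptions beyond norm bounds | Guarantee |
|---|---|---|---|
| Bhattamishra et al. (2026) | Inexact queries | One head; margin on $v$ | Parameters |
| Kim and Kim (2026) | Exact queries | None | Canonical heads |
| Kim and Kim (2026) | Inexact queries | Separation and conditioning | Parameters, with a model-dependent constant |
| Zhang et al. (2026) | Inexact queries | Orthogonal heads; spectral gap | Parameters |
| This paper | Inexact queries | None | Uniform error $\epsilon$ in polynomial time |

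*Table 1: Query learning of softmax attention. Parameter recovery is impossible in the setting of the last row.*

## 3 Definitions

### 3.1 Notation

We write $e_i$ for the standard basis vectors and $\|\cdot\|$ for the Euclidean and spectral norms. The second singular value $\sigma_2(A)$ is the distance from $A$ to the matrices of rank at most one. The logistic function is $\sigma(t)=1/(1+e^{-t})$. The letters $C$ and $c$ denote positive absolute constants, and all exponents written as $O(1)$ are absolute. Let $\mathcal X_N(R)$ be the set of sequences of at most $N$ tokens in $\mathbb R^d$, each of norm at most $R$.

### 3.2 Multi-Head Attention Model

Let $X$ have tokens $x_i$ and final token $q$. A model $M=((W_h,v_h))_h$, with $W_h\in\mathbb R^{d\times d}$ and $v_h\in\mathbb R^d$, computes
$$
F_M(X)=\sum_h f_{W_h,v_h}(X),\qquad 
f_{W,v}(X)=\frac{\sum_i \exp(x_i^\top Wq)\,x_i^\top v}{\sum_i\exp(x_i^\top Wq)} .
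$$
Fix $B\ge1$. We call $M$ *bounded* if it has at most $H$ heads, all with $\|W_h\|\le B$ and $\|v_h\|\le1$. We call it *rank-one* if every $W_h$ has rank at most one.

We also use the centered heads $\bar f_{W,v}=f_{W,v}-f_{0,v}$ and their sum $\bar F_M$. The derivative of $f_{W,v}(X)$ in a direction $E$ is the covariance of $x_i^\top v$ and $x_i^\top Eq$ under the attention weights. Hence
$$
|f_{W,v}(X)-f_{W',v}(X)|\le R^3\|v\|\,\|W-W'\|\qquad\text{on }\mathcal X_N(R). \tag{1}
$$

### 3.3 Problem Statement

**Approximate value-query oracle.** On a query $X$, the oracle returns any number within $\tau$ of $F_M(X)$. It may choose this number adversarially. If the queried tokens have norm at most $R$, then the outputs have size at most $HR$. We therefore call $\log_2(R/\tau)$ the *precision* of the learner.

**Recovery objective.** The learner is given $d,H,B$, lengths $3\le n\le N$, and $\epsilon,\delta\in(0,1)$. It queries a bounded model $M$ on sequences of length at most $n$. With probability at least $1-\delta$, it must return a model $\widehat M$ with
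$$
|F_{\widehat M}(X)-F_M(X)|\le\epsilon\qquad\text{for every }X\in\mathcal X_N(1).
$$
Other radii reduce to this case, since $f_{W,v}(RX)=Rf_{R^2W,v}(X)$. We keep the notation $P=10dHB\log N/(\epsilon\delta)$ and $\kappa=\log N/\log n$.

**Computational assumptions.** We count bit operations, and a repeated token is written once together with its multiplicity. We describe the algorithm over the reals and account for rounding in the proof of Theorem 5.2.

## 4 Recovery Algorithm

### 4.1 Repeated-Token Profiles and Length Extrapolation

Let $X_n(u,q)$ consist of the token $q+u$ followed by $n-1$ copies of $q$, and put $L_n=\log(n-1)$. Head $h$ gives the first token the weight $\sigma(u^\top W_hq-L_n)$. This yields the repeated-token identity of Kim and Kim (2026):
$$
F_M(X_n(u,q))-F_M([q^\top])=\sum_h(u^\top v_h)\,\sigma(u^\top W_hq-L_n). \tag{2}
$$
Define
$$
\phi_n(t)=\sigma(2t-L_n)-\sigma(t-L_n),\qquad \psi_n(t)=t^2\phi_n''(t),
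$$
and abbreviate $\phi=\phi_N$ and $\psi=\psi_N$. These are Schwartz functions that vanish at zero. The derivatives of $\phi_n$ and $\psi_n$ of any fixed order have $L^1$ and $L^\infty$ norms $O(\log^3 n)$. Apart from $d$ one-token queries, our algorithm uses the target only through
$$
G_M(u,q):=\sum_h(u^\top v_h)\,\phi(u^\top W_hq)=\bar F_M(X_N(u,2q))-\bar F_M(X_N(u,q)). \tag{3}
$$

We first study how a head depends on the scale of its score matrix.

**Lemma 4.1 (Analyticity in a sector).** *Let $f(\lambda)=\sum_iy_ie^{\lambda s_i}/\sum_ie^{\lambda s_i}$ have at most $N$ terms, with real $|y_i|\le Y$ and $|s_i|\le S$. Then $f$ is holomorphic, and $|f|\le2Y$, wherever*
$$
|\operatorname{Im}\lambda|\le\max\Big\{\frac1{2S},\frac{|\operatorname{Re}\lambda|}{2\log N}\Big\}.
$$

*Proof.* Write $\lambda=x+\mathrm it$, and let $p$ be the probability vector proportional to $(e^{xs_i})_i$. Then $f(\lambda)=\sum p_iy_ie^{\mathrm its_i}/\sum p_ie^{\mathrm its_i}$. The denominator is within $|t|\sum p_i|s_i|$ of one. This settles the case $|t|\le1/(2S)$.

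For the other case, shift all $s_i$ by a constant so that $\max_ixs_i=0$. This does not change $f$. Now $p_i\le e^{-|xs_i|}$, so $|x|\sum p_i|s_i|\le\sum p_i\log(1/p_i)\le\log N$. The denominator is again within $1/2$ of one. ∎

Call a function $f$ *$K$-regular* if $f(0)=0$ and $f$ is holomorphic and bounded by $K$ wherever
$$
|\operatorname{Im}\lambda|\le\max\{1/K,\ |\operatorname{Re}\lambda|/(2\log N)\}.
$$
Lemma 4.1 gives two examples. For $n\le N$, the function $\lambda\mapsto\phi_n(t\lambda)$ is $4\max\{1,|t|\}$-regular. For $K\ge2$, $\|A\|\le K$ and $X\in\mathcal X_N(K)$, the function $\lambda\mapsto\bar f_{\lambda A,e_i}(X)$ is $K^4$-regular.

The next lemma shows that a single family of short tests controls all regular functions. Its proof is in Appendix A.

**Lemma 4.2 (Length extrapolation).** *Let $3\le n\le N$, $K\ge10\log N$, $0<\eta<1$ and $\chi\in\{\phi_n,\psi_n\}$. Let finitely many reals $c_l,\lambda_l$ satisfy $\sum|c_l|\le K$ and $|\lambda_l|\le K$. Suppose that*
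$$
\Big|\sum_lc_l\,\chi(\lambda_lt)\Big|\le\eta\qquad\text{for all }|t|\le1/\eta .
$$
*Then every $K$-regular $f$ satisfies $\big|\sum_lc_lf(\lambda_l)\big|\le K^{C}\eta^{\,c\log n/\log N}$.*

Regular functions are also determined by few values.

**Lemma 4.3 (Interpolation).** *Let $K\ge10\log N$, let $0<\zeta<1$, and let $I\subseteq[-K,K]$ be an interval. There is an explicit set $Z\subset I$ of $O(\log N\log K\log(K/\zeta))$ nodes, with explicit weights $\ell_\mu(\lambda)$, such that for all $\lambda\in I$ and all $K$-regular $f$,*
$$
\Big|f(\lambda)-\sum_{\mu\in Z}\ell_\mu(\lambda)f(\mu)\Big|\le\zeta,\qquad\sum_{\mu\in Z}|\ell_\mu(\lambda)|=O(\log(K/\zeta)).
$$

*Proof.* Let $r(x)=\frac12\max\{1/K,x/(2\log N)\}$. Cover $[0,K]$ by consecutive pieces $[x,x+r(x)/2]$, cover $[-K,0]$ symmetrically, and intersect the pieces with $I$. There are $O(\log N\log K)$ pieces.

A $K$-regular function is holomorphic and bounded by $K$ within distance $r(x)$ of the piece starting at $x$. By Cauchy's estimate and the Lagrange remainder, interpolation at $k$ Chebyshev nodes of the piece has error at most $K2^{-k}$. The absolute interpolation weights sum to $O(\log k)$. Take $k=\lceil\log_2(K/\zeta)\rceil$. ∎

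Together, these lemmas let short queries simulate long ones.

**Lemma 4.4 (Simulation by short queries).** *Let $M$ be bounded, $K\ge P$ and $\|u\|,\|q\|\le K$. If $\tau\le K^{-C\kappa}$, then $G_M(u,q)$ can be computed within $1/K$ in time $K^{O(1)}$, using queries from $\mathcal X_n(K^{C\kappa})$.*

*Proof.* Put $c_h=u^\top v_h$ and $\lambda_h=u^\top W_hq$, so that $\sum|c_h|\le K^2$ and $|\lambda_h|\le K^3$. By (2) at $2tq$ and $tq$, four queries give $g(t)=\sum_hc_h\phi_n(\lambda_ht)$ within $4\tau$.

Let $\eta=K^{-C'\kappa}$ for a large constant $C'$, and assume $\tau\le\eta^3$. For $|\lambda|\le K^3$ and $|t|\le1/\eta$, the function $\phi_n(\lambda t)$ is $\eta^{-2}$-regular in each variable. Lemma 4.3 with $\zeta=\eta^3$ gives nodes $Z\subset[-K^3,K^3]$ and $Z'\subset[-1/\eta,1/\eta]$. Since $\kappa\le K$, both sets have size $K^{O(1)}$, and the absolute weights sum to at most $\Gamma=O(C'K^2)$.

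Use linear programming to find $(\hat c_\mu)_{\mu\in Z}$ with $\sum|\hat c_\mu|\le\Gamma K^2$ such that $\sum_\mu\hat c_\mu\phi_n(\mu t)$ is within $\eta^2$ of the measured $g(t)$ for all $t\in Z'$. Interpolation in $\lambda$ shows that $\hat c_\mu=\sum_hc_h\ell_\mu(\lambda_h)$ is feasible. For any solution, interpolation in $t$ gives
$$
\Big|g(t)-\sum_\mu\hat c_\mu\phi_n(\mu t)\Big|\le2\Gamma\eta^2+(1+\Gamma)K^2\eta^3\le\eta\qquad(|t|\le1/\eta).
$$
Now apply Lemma 4.2 with $f=\phi_N$. It shows that $\sum_\mu\hat c_\mu\phi_N(\mu)$ is within $(C'K)^{O(1)}K^{-cC'}\le1/K$ of $G_M(u,q)$. ∎

From now on we work directly with approximate values of $G_M$.

### 4.2 Sign Filtering

The following lemma multiplies each term of an unknown sum by a sign that depends on the direction of that term. It needs no lower bound on $\|y_h\|$. This matters because the heads may occur at all scales.

**Lemma 4.5 (Sign filter).** *Let $Y\ge P$ and $\chi\in\{\phi,\psi\}$. Let $g=\sum_{h\le H}g_h$, where $g_h(x)=(x^\top c_h)\chi(x^\top y_h)$. Suppose that $c_h,y_h,z,z'$ have norm at most $Y$ and that*
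$$
\min\{|z^\top y_h|,|z'^\top y_h|\}\ge\|y_h\|/Y\qquad\text{for all }h.
$$
*Put $\varsigma_h=\operatorname{sgn}(z^\top y_h)\operatorname{sgn}(z'^\top y_h)$. For $\|x\|\le Y$, the sum $\sum_h\varsigma_hg_h(x)$ is within $1/Y$ of a linear combination of values of $g$ that is computed from $x,z,z',Y$ alone. The number of values, the coefficients and the norms of the points are all $Y^{O(1)}$.*

*Proof.* Let $0<\rho<1/Y$. Convolve the odd square wave of period $4/\rho$ with the triangular probability density on $[-\rho,\rho]$. The result equals $\operatorname{sgn}t$ for $\rho\le|t|\le1/\rho$. Its derivative is bounded by $2/\rho$ and is $2/\rho^2$-Lipschitz. A Fejér mean of degree $\rho^{-O(1)}$ is therefore an odd real trigonometric polynomial $s(t)=\sum_js_je^{\mathrm i\pi\rho jt/2}$ with $|s_j|\le1$ and
$$
|s|\le1,\qquad|s'|\le2/\rho,\qquad|s(t)-\operatorname{sgn}t|+|s'(t)|\le\rho\quad(\rho\le|t|\le1/\rho).
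$$
Define
$$
\mathcal Tg(x)=\sum_{j,l}s_js_l\,g\big(x+\tfrac{\pi\rho}2(jz+lz')\big).
$$
Its coefficients are real, since the $s_j$ are imaginary. The operator $\mathcal T$ multiplies $e^{\mathrm i\xi^\top x}$ by $m(\xi)=s(z^\top\xi)s(z'^\top\xi)$.

Write $\chi(t)=\int\hat\chi(\omega)e^{\mathrm i\omega t}d\omega$ and $\xi=\omega y_h$. The error $E_h=\mathcal Tg_h-\varsigma_hg_h$ is
$$
E_h(x)=\int\hat\chi(\omega)\big[(x^\top c_h)(m(\xi)-\varsigma_h)-\mathrm i\,c_h^\top\nabla m(\xi)\big]e^{\mathrm i\xi^\top x}\,d\omega .
$$
For $\|x\|\le Y$, its Hessian has norm at most $Y^{O(1)}\int|\hat\chi(\omega)|D(\xi)\,d\omega$, where
$$
D(\xi)=(\|\xi\|+\|\xi\|^2)\,|m(\xi)-\varsigma_h|+\|\xi\|^2\|\nabla m(\xi)\|.
$$
We always have $|m-\varsigma_h|\le2$ and $\|\nabla m\|\le4Y/\rho$. Consider three ranges.

- If $\|\xi\|\le Y\rho$, these bounds give $D\le Y^{O(1)}\rho$.
- If $Y\rho\le\|\xi\|\le1/(Y\rho)$, then $|z^\top\xi|$ and $|z'^\top\xi|$ lie in $[\rho,1/\rho]$. Hence $|m-\varsigma_h|\le2\rho$ and $\|\nabla m\|\le2Y\rho$.
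- If $\|\xi\|\ge1/(Y\rho)$, then $1\le1/\rho\le Y^2\rho\|\xi\|^2$.

In every range, $D\le Y^{O(1)}\rho(1+|\omega|)^4$. Thus $\|\nabla^2E_h(x)\|\le Y^{O(1)}\rho$ for $\|x\|\le Y$.

It remains to remove the affine part of $E_h$. Let $\Delta f(x)=f(x)-f(0)-(f(\rho x)-f(0))/\rho$. This operator annihilates affine functions, so $|\Delta E_h(x)|\le Y^{O(1)}\rho$. Since $\chi(0)=0$, we have $|g_h(\rho x)|\le Y^{O(1)}\rho^2$, and hence $|\Delta g_h(x)-g_h(x)|\le Y^{O(1)}\rho$. Therefore $\Delta\mathcal Tg(x)$ is within $Y^{O(1)}\rho$ of $\sum_h\varsigma_hg_h(x)$. Take $\rho=Y^{-C}$. ∎

### 4.3 Head Grouping by Random Cells

Fix a bounded model $M$ and a parameter $K\ge P$. Set
$$
\eta=K^{-C_0},\qquad w=\eta^{C_1},
$$
where $C_0$ and $C_1$ are sufficiently large absolute constants. We write $x\lesssim y$ for $x\le K^Cy$, and $O^*(y)$ for a quantity of norm at most $\eta^{-C}y$. In both notations, $C$ does not depend on $C_0$ or $C_1$.

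Heads with $W_h=0$ contribute nothing to $\bar F_M$ or $G_M$, so we ignore them. Draw independent standard Gaussian vectors $z_0,z_1,q_0,q_1$, and an independent uniformly shifted grid of spacing $w$ in $\mathbb R$. For the analysis, define
$$
\lambda_h=z_0^\top W_hq_0,\quad A_h=W_h/\lambda_h,\quad a_h=A_hq_0,\quad b_h=A_h^\top z_0,\quad\alpha_h=z_1^\top a_h,\quad\beta_h=q_1^\top b_h .
$$
Then $z_0^\top a_h=q_0^\top b_h=1$. If $W_h$ has rank one, then $A_h=a_hb_h^\top$.

**Lemma 4.6 (Random directions).** *With probability at least $1-1/K$, the following hold for all $h,h'$.*

1. *The quantities $\|z_0\|,\|z_1\|,\|q_0\|,\|q_1\|,1/\|q_0\|,|\lambda_h|$ and $\|A_h\|$ are $\lesssim1$.*
2. *$\|a_h-a_{h'}\|\lesssim|\alpha_h-\alpha_{h'}|$ and $\|b_h-b_{h'}\|\lesssim|\beta_h-\beta_{h'}|$.*
3. *$\sigma_2(A_h)\,\|A_h-A_{h'}\|\lesssim\|a_h-a_{h'}\|$.*
4. *The distances from $\alpha_h$ and $\beta_h$ to the grid are $\gtrsim w$.*

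The proof is in Appendix B. We assume this event in the rest of the section.

The algorithm has two passes. In a *general pass*, a *cell* is the set of heads whose $\alpha_h$ lies in a given grid interval. A *rank-one pass* is used only for rank-one models. There, a cell is the set of heads whose $(\alpha_h,\beta_h)$ lies in a given grid square. Since $|\alpha_h|,|\beta_h|\lesssim1$, the learner only needs to list $K^{O(1)}$ intervals or squares.

For a nonempty cell $S$, choose $h_0\in S$ maximizing $\sigma_2(A_h)$, and put $A=A_{h_0}$ and $a=a_{h_0}$. By part 2,
$$
\|a_h-a\|\lesssim w\qquad(h\in S). \tag{4}
$$
Call $S$ *flat* if $\sigma_2(A)\le w^{1/2}$. Call it *aligned* if $\|A_h-A\|\le w^{1/2}/\eta$ for all $h\in S$. By part 3, every nonempty cell is flat or aligned. In a rank-one pass, part 2 and $A_h=a_hb_h^\top$ show that every nonempty cell is aligned.

Let $G_S$ be the part of the sum (3) over $S$, and define
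$$
\begin{aligned}
T(u)&=\nabla_q^2G_S(u,q_0)=\sum_{h\in S}(u^\top v_h)\lambda_h^2\phi''(\lambda_hu^\top a_h)\,A_h^\top uu^\top A_h,\\
J(u)&=q_0^\top T(u)q_0=\sum_{h\in S}(u^\top v_h)\,\psi(\lambda_hu^\top a_h).
\end{aligned} \tag{5}
$$

**Lemma 4.7 (Cell isolation).** *In either pass, let $Y\ge w^{-2}$ and $\|u\|\le Y$. For every listed cell, $T(u)$ and $J(u)$ can be computed within $1/Y$ in time $Y^{O(1)}$. This uses values of $G_M$ at arguments of norm $Y^{O(1)}$, with errors $Y^{-O(1)}$.*

*Proof.* Let $\|q-q_0\|\le w^2$, and let $\gamma$ be an endpoint of the grid interval. In a general pass, apply Lemma 4.5 to $G_M(\cdot,q)$, with $y_h=\lambda_hA_hq$, $z=z_0$ and $z'=z_1-\gamma z_0$. We have
$$
z^\top A_hq=1+O^*(w^2),\qquad z'^\top A_hq=\alpha_h-\gamma+O^*(w^2).
$$
By part 4 of Lemma 4.6, the margin condition holds and $\varsigma_h=\operatorname{sgn}(\alpha_h-\gamma)$. Half the difference between the outputs for the two endpoints approximates $G_S(u,q)$.

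In a rank-one pass, first apply Lemma 4.5 to $x\mapsto(x^\top q_0)G_M(u,x)$. Here $c_h=(u^\top v_h)q_0$ and $y_h=\lambda_h(u^\top a_h)b_h$. Take $z=q_0$ and $z'=q_1-\gamma q_0$. The margin condition holds for every $u$, and each nonzero term receives the sign of $\beta_h-\gamma$. Take half the difference for the two endpoints, and divide by $q^\top q_0\gtrsim1$. This gives, for every $u$, the part of $G_M(u,q)$ over the heads with $\beta_h$ in one interval. Apply the preceding filter to this part to obtain $G_S(u,q)$.

The third derivatives of $G_S$ in $q$ are $Y^{O(1)}$, so finite differences at $q_0$ give $T$ and $J$. We have composed at most three operations, each with polynomial cost and polynomial error amplification. ∎

### 4.4 Local Decoding of a Cell

Define the *profile* of a cell by
$$
g_S(t)=\sum_{h\in S}v_h\,\psi(\lambda_ht)\in\mathbb R^d .
$$
For a nonempty cell, also put $\ell(u)=\sum_{h\in S}(u^\top v_h)\lambda_h^2\phi''(\lambda_hu^\top a)$. For $u=O^*(1)$, equations (4) and (5) give
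$$
J(u)=u^\top g_S(u^\top a)+O^*(w)=\ell(u)(u^\top a)^2+O^*(w). \tag{6}
$$
If $S$ is aligned, they also give
$$
T(u)=\ell(u)\,A^\top uu^\top A+O^*(w^{1/2}). \tag{7}
$$

**Lemma 4.8 (Local decoder).** *Using Lemma 4.7, a decoder running in time $K^{O(1)}$ assigns each listed cell one of three outcomes.*

- ***Silent.*** *In this case $\|g_S(t)\|\le\eta$ for $|t|\le1/\eta$. Every empty cell is silent.*
- ***Postponed.*** *This occurs only in a general pass, and then $\sigma_2(A)=O^*(w^{1/12})$.*
- ***Fitted.*** *In this case $S$ is aligned. The decoder returns $\widehat A=A+O^*(w^{1/2})$ and pairs $(\mu,\hat v_\mu)$ with $|\mu|\lesssim1$ and $\sum_\mu\|\hat v_\mu\|_1\le dH$, such that*
$$
\Big\|g_S(t)-\sum_\mu\hat v_\mu\psi(\mu t)\Big\|_\infty\le\eta\qquad(|t|\le1/\eta). \tag{8}
$$

*Proof.* All values of $T$ and $J$ below are computed with error at most $w$. In Step 2 they are computed with the smaller error that the filter requires.

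*Step 1: finding a point with a visible response.* Evaluate $J(ty)$ for $y\in\{z_0,z_0+\eta e_1,\dots,z_0+\eta e_d\}$ and $t\in\eta^6\mathbb Z$ with $|t|\le3/\eta$. Declare the cell silent if all estimates have size at most $2\eta^4$.

Suppose that $\|g_S(t)\|>\eta$ for some $|t|\le1/\eta$. Since $\|g_S(t)\|\lesssim|t|$, we have $|t|\gtrsim\eta$. One of the vectors $y$ satisfies $|y^\top g_S(t)|\ge\eta^2/(2\sqrt d)$, and all of them satisfy $y^\top a\in[1/2,3/2]$. By (6), $|J(ty/y^\top a)|\gtrsim\eta^3$. In the region considered, $J$ has Lipschitz constant $\lesssim1/\eta$. So $|J|>3\eta^4$ at a test point, and the cell is not silent. This proves the claim about silent cells.

If the cell is not silent, we have a point $u_*$ with $\|u_*\|\lesssim1/\eta$ and $|J(u_*)|\ge\eta^4$. The Lipschitz bound also gives $|J(u_*+\eta^6e_i)|\ge\eta^4/2$ for every $i$.

*Step 2: recovering $a$.* For each $i$ and each $\gamma\in w\mathbb Z$ with $|\gamma|\le1/\eta$, apply Lemma 4.5 to $J$ at $u_*$, with $z=z_0$, $z'=e_i-\gamma z_0$ and $Y=w^{-2}$. Suppose that $|e_i^\top a-\gamma|\ge w/\eta$. By (4), the margin condition holds and all heads receive the same sign. The output is then within $w$ of $\operatorname{sgn}(e_i^\top a-\gamma)J(u_*)$.

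Let $e_i^\top\hat a$ be the smallest $\gamma$ at which the output and $J(u_*)$ have opposite signs. Whatever the outputs are at the remaining values of $\gamma$, we get $\hat a=a+O^*(w)$. Put $p_i=e_i-(e_i^\top\hat a)z_0$. Then
$$
p_i^\top a_h=O^*(w)\qquad(h\in S). \tag{9}
$$

*Step 3: testing for rank one.* This step is skipped in a rank-one pass. For each $i$, compute the unit-step second differences of $x\mapsto T(u_*+xp_i)$ centered at $x=0$ and $x=1$. Postpone the cell if all their estimated entries have size at most $w^{1/4}$.

We first show that a flat cell is postponed. For $h\in S$ and a unit vector $q$, the determinant
$$
(p_i^\top A_hq)(z_0^\top A_hq_0)-(p_i^\top A_hq_0)(z_0^\top A_hq)
$$
is $O^*(w^{1/2})$, because it would vanish if $A_h$ had rank one. Since $z_0^\top A_hq_0=1$, (9) gives $A_h^\top p_i=O^*(w^{1/2})$. By (5), $T(u_*+xp_i)$ is an affine function of $x\in[-1,2]$ up to an error $O^*(w^{1/2})$. Hence the cell is postponed. In particular, every cell that passes this step is aligned.

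Next, suppose that an aligned cell is postponed. By (9), $\ell(u_*+xp_i)=\ell_0+\ell_1x+O^*(w)$, where $\ell_0=\ell(u_*)$ and $\ell_1=O^*(1)$. By (6), $1/\ell_0=O^*(1)$. Fix a unit vector $q$, and put $r_0=u_*^\top Aq$ and $r_1=p_i^\top Aq$. By (7),
$$
q^\top T(u_*+xp_i)q=(\ell_0+\ell_1x)(r_0+r_1x)^2+O^*(w^{1/2}).
$$
The coefficients of $x^2$ and $x^3$ in this cubic are $k_2=\ell_0r_1^2+2\ell_1r_0r_1$ and $k_3=\ell_1r_1^2$. Its two second differences are $2k_2$ and $2k_2+6k_3$, so $k_2$ and $k_3$ are $O^*(w^{1/4})$. The identity
$$
\ell_0r_1^3=r_1k_2-2r_0k_3
$$
gives $r_1=O^*(w^{1/12})$. The vectors $p_i^\top A$ are the rows of $A-\hat az_0^\top A$. Therefore $\sigma_2(A)=O^*(w^{1/12})$. A flat cell satisfies this bound by definition.

*Step 4: recovering $A$.* The cell is now aligned. By (6) and (7),
$$
(u^\top\hat a)\,T(u)q_0=J(u)\,A^\top u+O^*(w^{1/2}).
$$
Divide by $J(u)$ at $u=u_*$ and at $u=u_*+\eta^6e_i$. Subtracting the two results and dividing by $\eta^6$ gives $A^\top e_i$ within $O^*(w^{1/2})$. These estimates form $\widehat A$.

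*Step 5: fitting the profile.* For $t\in\eta^2\mathbb Z$ with $0<|t|\le1/\eta$, equations (6) and (9) give
$$
e_i^\top g_S(t)=J(tz_0+p_i)-J(tz_0)+(e_i^\top\hat a)J(tz_0)/t+O^*(w).
$$
Let $\Lambda\lesssim1$ be the bound on $|\lambda_h|$ from Lemma 4.6, and let $\mu$ range over $\eta^3\mathbb Z\cap[-\Lambda,\Lambda]$. Use linear programming to find vectors $\hat v_\mu$ with $\sum\|\hat v_\mu\|_1\le dH$ such that $\sum_\mu\hat v_\mu\psi(\mu t)$ matches all these estimates within $\eta^{3/2}$.

Rounding each $\lambda_h$ to the grid changes $g_S(t)$ by $\lesssim\eta^2$, so the program is feasible. Both profiles vanish at zero and have Lipschitz constant $\lesssim1$. Hence every solution satisfies (8). ∎

## 5 Recovery Guarantees and Lower Bounds

### 5.1 Uniform Recovery and Query Complexity

**Proposition 5.1 (One pass).** *Let $M$ be bounded and $K\ge P$. With probability at least $1-1/K$, a general pass returns a model $\widehat M$ for which some bounded rank-one model $M'$ satisfies*
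$$
|\bar F_M-\bar F_{\widehat M}-\bar F_{M'}|\le1/K\qquad\text{on }\mathcal X_N(K).
$$
*If $M$ is rank-one, a rank-one pass achieves this with $M'$ empty. In both cases, $\widehat M$ has $O(H\log N\log^2K)$ heads, with parameters of norm $K^{O(1)}$. A pass takes time $K^{O(1)}$ and uses values of $G_M$ at arguments of norm $K^{O(1)}$, with errors $K^{-O(1)}$.*

*Proof.* Assume the event of Lemma 4.6, and decode every listed cell. Each fitted cell contributes the heads $(\mu\widehat A,\hat v_\mu)$ to $\widehat M$. We bound the error of each nonempty cell at a fixed $X\in\mathcal X_N(K)$.

Consider a fitted cell. By (1), replacing $W_h$ with $\lambda_hA$ and $\mu\widehat A$ with $\mu A$ changes the outputs by $O^*(w^{1/2})$. The functions $f_i(\lambda)=\bar f_{\lambda A,e_i}(X)$ are $K^C$-regular. The remaining error is
$$
\sum_{i=1}^d\Big[\sum_{h\in S}(e_i^\top v_h)f_i(\lambda_h)-\sum_\mu(e_i^\top\hat v_\mu)f_i(\mu)\Big].
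$$
By (8) and Lemma 4.2 with $n=N$, its size is $\lesssim\eta^c$. For a silent aligned cell, the same argument applies with all $\hat v_\mu=0$.

Every other nonempty cell is flat or postponed, and such cells occur only in a general pass. By the choice of $h_0$, their heads satisfy $\sigma_2(W_h)=O^*(w^{1/12})$. Let $M'$ consist of these heads, with each $W_h$ replaced by its leading singular component. This model is bounded. By (1), the replacement costs $O^*(w^{1/12})$. Summing over at most $H$ nonempty cells gives total error at most $1/(2K)$.

Finally, we reduce the number of heads. The functions $\lambda\mapsto\bar f_{\lambda\widehat A,e_i}(X)$ are $K^C$-regular, and the weights of Lemma 4.3 do not depend on $X$. Apply that lemma with $I=[-\Lambda,\Lambda]$ and $\zeta=\eta$. Replace the heads of each fitted cell by $(\nu\widehat A,\sum_\mu\ell_\nu(\mu)\hat v_\mu)$ for $\nu\in Z$. This adds an error $\lesssim\eta$ and leaves $O(\log N\log^2K)$ heads in each of at most $H$ fitted cells. ∎

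**Theorem 5.2 (Learning any attention layer).** *There is an absolute constant $C$ with the following property. Let $3\le n\le N$, let $M$ be any bounded model, and let $\tau\le P^{-C\kappa}$. With probability at least $1-\delta$, Algorithm 1 returns a model $\widehat M$ with $O(H\log N\log^2P)$ heads such that*
$$
|F_{\widehat M}(X)-F_M(X)|\le\epsilon\qquad\text{for every }X\in\mathcal X_N(1).
$$
*It runs in time $P^C$ and makes at most $P^C$ queries, all in $\mathcal X_n(P^{C\kappa})$.*

> **Algorithm 1: Uniform recovery from approximate value queries**
>
> 1. Choose $Y=P^{O(1)}$, with $Y\ge P$, so that a rank-one pass with $K=P$ uses only arguments of norm at most $Y$ and tolerates errors $1/Y$.
> 2. Run a general pass on $G_M$ with $K=8Y$, obtaining $\widehat M_1$. Evaluate $G_M$ by Lemma 4.4 here and below.
> 3. With fresh randomness, run a rank-one pass with $K=P$ on $G_M-G_{\widehat M_1}$, evaluated within $1/(2Y)$. Call the result $\widehat M_2$.
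> 4. Estimate $\sum_hv_h$ from the one-token queries $[e_1^\top],\dots,[e_d^\top]$.
> 5. Return the heads of $\widehat M_1$ and $\widehat M_2$, together with one head $(0,v)$. Choose $v$ so that all returned value vectors sum to the estimate from Step 4.

*Proof.* With probability at least $1-1/P$, Step 2 succeeds. Let $M'$ be the rank-one model given by Proposition 5.1. By (3),
$$
|G_M-G_{\widehat M_1}-G_{M'}|\le1/(4Y)\qquad\text{for }\|u\|,\|q\|\le Y .
$$
Thus Step 3 receives valid approximate values of $G_{M'}$. The model $M'$ is fixed before Step 3 draws its randomness. So, with probability at least $1-1/P$, we have $|\bar F_{M'}-\bar F_{\widehat M_2}|\le1/P$ on $\mathcal X_N(1)$.

The uncentered part $F_M-\bar F_M$ equals $f_{0,\sum_hv_h}$. Step 4 estimates $\sum_hv_h$ within $\sqrt d\,\tau\le1/P$. The total error is at most $3/P<\epsilon$, and the failure probability is at most $2/P<\delta$. The resource bounds follow from Proposition 5.1 and from Lemma 4.4 with $K=P^{O(1)}$.

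It remains to account for rounding. Every function evaluated has Lipschitz constant $P^{O(\kappa)}$ on the range used, and every divisor has size at least $P^{-O(\kappa)}$. The threshold tests and the approximation constraints of the linear programs have slack $P^{-O(\kappa)}$. Appendix B shows that the random choices may also be rounded. Hence all numerical data may be rounded to $O(\kappa\log P)$ bits, after which the linear programs are solved in polynomial time. ∎

**Further variants.** Vector-valued layers are learned one output coordinate at a time. Because the error bound is uniform, it holds under every input distribution on $\mathcal X_N(1)$. When $\kappa=O(1)$, independent zero-mean noise of constant variance can also be tolerated, by averaging polynomially many repetitions of each query.

The condition $n\ge3$ is necessary. The heads $(W,v)$ and $(-W,v)$ together give the same two-token outputs for every $W$, as Zhang et al. (2026) observe.

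### 5.2 Necessary Precision and Token Norm

Both lower bounds in this subsection use heads that cancel in a high-order finite difference. For integers $r\ge15$ and $j\ge1$, put $k=rj$ and
$$
c_l=(-1)^l2^{-k}\binom kl,\qquad\mathcal Df(x)=\sum_{l=0}^kc_l\,f(x+l/j).
$$

**Lemma 5.3 (Cancelling heads).**

1. *If $f$ is holomorphic and bounded by $Y$ within distance $\rho$ of $[x,x+r]$, then $|\mathcal Df(x)|\le Y(r/(2\rho))^k$.*
2. *Some $x_*\in[-3r,2r]$ satisfies $|\mathcal D\sigma(x_*)|\ge e^{-\pi^2j}/r$.*

*Proof.* We have $|\mathcal Df(x)|\le(2j)^{-k}\sup_{[x,x+r]}|f^{(k)}|\le(2j)^{-k}k!\,Y\rho^{-k}$. This proves part 1.

The Fourier transform of $\sigma'$ is $\pi\omega/\sinh(\pi\omega)$. Hence that of $\mathcal D\sigma$ has modulus $|\sin(\omega/(2j))|^k\,\pi/|\sinh(\pi\omega)|$. Taking $\omega=\pi j$ gives $\int|\mathcal D\sigma|\ge2\pi e^{-\pi^2j}$.

Apply part 1 with $\rho=r$ to $1-\sigma$ for $x\ge2r$, and to $\sigma$ for $x\le-3r$. This bounds $|\mathcal D\sigma(x)|$ by $2^{1-k}e^{r-x}$ and $2^{1-k}e^{x+2r}$, respectively. The two tails therefore contribute at most $2^{-k}\le e^{-\pi^2j}$ to the integral. The remaining interval has length $5r$ and contributes at least $5e^{-\pi^2j}$. ∎

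**Theorem 5.4 (Optimal precision).** *Let $\kappa\ge120$ and $\epsilon\le\min\{e^{-30},\kappa^{-2}\}$. There is a bounded model with $d=1$, $H=O(\kappa\log(1/\epsilon))$ and $B=2\log N$ such that*
$$
|F_M|\le R\,\epsilon^{c\kappa}\ \text{ on }\mathcal X_n(R)\text{ for every }R,\qquad\sup_{\mathcal X_N(1)}|F_M|>\epsilon .
$$
*Consequently, every learner with success probability above $1/2$ needs precision $\Omega(\kappa\log(1/\epsilon))$, however many queries it makes.*

*Proof.* Take $r=\lfloor\kappa/8\rfloor$ and $j=\lfloor\log(1/\epsilon)/30\rfloor$. Use the heads $(L_N+x_*+l/j,\ c_l)$ for $0\le l\le k$. On $N-1$ zero tokens followed by the token $1$, the output is $\mathcal D\sigma(x_*)$. Its size is at least $8\epsilon^{1/3}/\kappa>\epsilon$.

For $X\in\mathcal X_n(R)$, the output is $\mathcal Df(L_N+x_*)$, where $f(\lambda)=f_{\lambda,1}(X)$. Every $\lambda$ within distance $r$ of $[L_N+x_*,L_N+x_*+r]$ satisfies
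$$
\operatorname{Re}\lambda\ge L_N-4r\ge\tfrac14\log N,\qquad|\operatorname{Im}\lambda|\le r\le\frac{\operatorname{Re}\lambda}{2\log n}.
$$
Lemma 4.1 with $n$ terms and Lemma 5.3 give $|F_M(X)|\le2R\,2^{-rj}\le R\epsilon^{c\kappa}$.

If $\tau\ge R\epsilon^{c\kappa}$, the oracle may always answer zero for both $F_M$ and $-F_M$. No function is within $\epsilon$ of both. ∎

For constant $\delta$ and $\epsilon\le1/\log^2N$, this family has $\log P=O(\log(1/\epsilon))$. The lower bound then matches the precision $O(\kappa\log P)$ of Theorem 5.2.

Algorithm 1 queries tokens outside the unit ball. This is also unavoidable.

**Theorem 5.5 (Large tokens are necessary).** *Fix $\gamma\in(0,1/2]$ and let $d$ be large. Take $H=15\lceil\log d\rceil+1$, $B=45$, $\epsilon=d^{-11}$ and $\tau=d^{-\gamma\log d}$. Suppose a learner queries sequences of any lengths, with tokens of norm at most $d^{1/2-\gamma}$, and succeeds with probability at least $2/3$. Then it uses more than $\exp(d^\gamma/4)$ tokens in total.*

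*Proof.* Take $r=15$ and $j=\lceil\log d\rceil$. For a uniformly random unit vector $y$, use the heads $((x_*+l/j)yy^\top,\ c_ly)$. On the sequence $(0,y)$, the output is $\mathcal D\sigma(x_*)$, whose size exceeds $\epsilon$.

Suppose every token of $X$ satisfies $|y^\top x_i|\le d^{-\gamma/2}$. Lemma 4.1 with $S=d^{-\gamma}$ and Lemma 5.3 then give $|F_M(X)|\le2(15d^{-\gamma})^k\le\tau$. A fixed token violates this condition with probability at most $2\exp(-d^\gamma/2)$.

Fix the learner's randomness and run it on all-zero answers. If it uses at most $\exp(d^\gamma/4)$ tokens, then with probability $1-o(1)$ over $y$ these answers are valid for both $F_M$ and $-F_M$. Averaged over $y$ and a random sign, its success probability is at most $1/2+o(1)$. ∎

### 5.3 No Extension to a One-Layer ReLU Transformer

A bias-free one-layer Transformer of width $m$ has the form $\mathrm{TF}=\sum_{j\le m}o_j\operatorname{ReLU}(F_{M_j})$, where the models $M_j$ share their score matrices. Kim and Kim (2026) recover such a function under nondegeneracy conditions, with a finite but model-dependent number of queries. The next theorem shows that Theorem 5.2 does not extend to this class.

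**Theorem 5.6 (Hardness with six ReLU units).** *Let $d$ be large. Consider one-layer Transformers of width six, with token dimension $d+1$, with $d+2$ heads, and with parameters of norm $O(d)$. Suppose a learner makes exact queries of length at most $\sqrt d$, with tokens of any norm. If it achieves uniform error $1/100$ on $\mathcal X_2(1)$ with probability at least $2/3$, then it makes more than $\exp(\sqrt d/300)$ queries.*

*Proof.* Index the coordinates by $0,\dots,d$. For a vector $a$, let $\Gamma_a=\bar f_{ae_0^\top,a}$. Fix an input $X$ of length $n\le\sqrt d$. Put $t=e_0^\top q$, and let $D_a=\max_ia^\top x_i-\min_ia^\top x_i$. Then
$$
\Gamma_a(X)=\int_0^t\operatorname{Var}_s(a^\top x_i)\,ds,
$$
where the variance uses weights proportional to $\exp(s\,a^\top x_i)$. For $|s|\le1/D_a$, every weight is at least $1/(en)$, so the variance is at least $D_a^2/(2en)$. Also $|\Gamma_a|\le D_a$, since $\Gamma_a$ is a difference of two averages. With $m(D)=\min\{|t|D^2,D\}$, we obtain
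$$
\frac{m(D_a)}{2en}\le\operatorname{sgn}(t)\,\Gamma_a(X)\le m(D_a). \tag{10}
$$

Let $y$ have zeroth coordinate $0$ and independent random signs in the other coordinates. Define $F_1=\frac d{20}\sum_{j=1}^d\Gamma_{e_j}$ and $F_2=\Gamma_y$, and let
$$
\mathrm{TF}=|F_1+F_2|+|F_1-F_2|-2|F_1|=2\max\{0,|F_2|-|F_1|\}.
$$
This Transformer has the stated size. On the sequence $(e_0/2+y/(2d),\ e_0/2)$, inequality (10) gives $F_2\ge1/(32e)$ and $0\le F_1\le1/160$. Hence $\mathrm{TF}>1/100$ there.

Return to the fixed input $X$. Put $D=(\sum_{j\ge1}D_{e_j}^2)^{1/2}$ and $\Theta=d/(40en)\ge1$. The function $x\mapsto m(\sqrt x)$ is concave and vanishes at zero, so it is subadditive. By (10), $|F_1|\ge\Theta\,m(D)$. Hoeffding's inequality, applied to all pairs of tokens, gives $D_y\le\sqrt\Theta D$ except with probability $n^2e^{-\Theta/2}$. On this event $|F_2|\le\Theta\,m(D)$, so $\mathrm{TF}(X)=0$.

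Now run the learner on all-zero answers. If it makes at most $\exp(\sqrt d/300)$ queries, then with probability $1-o(1)$ these answers are exact for both $\mathrm{TF}$ and $-\mathrm{TF}$. No function is within $1/100$ of both. ∎

## 6 Conclusion

Every bounded multi-head attention layer can be learned uniformly in polynomial time from inexact value queries, although its parameters may be impossible to estimate. Queries of length $n$ suffice for prediction at length $N$, and the optimal cost in precision is a factor of order $\log N/\log n$. Large query tokens are necessary, and the guarantee does not extend to a ReLU feed-forward network of constant width.

The result is theoretical. The degree of our polynomial is large, and we do not claim that the algorithm is practical at binary64 precision. We leave open whether exactly $H$ heads suffice in the output, and whether the result extends to positional encodings or normalized tokens.

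# Supplementary Material

## A Length Extrapolation

This section proves Lemma 4.2. We use the Mellin transform, which diagonalizes kernels of the form $\chi(\lambda t)$, as in the analysis of Laplace inversion by McWhirter and Pike (1978). The main point is a lower bound on the transform of the shifted logistic function that is uniform in the shift.

For $L=L_n$ and $j\in\{0,1\}$, define
$$
U_j(\omega)=\int_{\mathbb R}\sigma'(t-L)\,\operatorname{sgn}(t)^{j+1}\,|t/L|^{-1/2+\mathrm iL\omega}\,dt .
$$

**Lemma A.1 (Lower bound on the transform).** *There are absolute constants $\omega_0,c,C>0$ and $\gamma_0\in(0,1]$ such that, for all $n\ge3$ and both values of $j$,*
$$
|U_j(\omega)|\ge ce^{-\pi|\omega|}\quad(|\omega|\ge\omega_0),\qquad\int_{-\omega_0}^{\omega_0}|U_j(\omega)|^{-\gamma_0}d\omega\le C .
$$

*Proof.* Since $U_j(-\omega)=\overline{U_j(\omega)}$, it suffices to prove the first bound for $\omega>0$. Put $z=-1/2+\mathrm iL\omega$. Then $U_j=I_++(-1)^{j+1}I_-$, where
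$$
I_\pm=\int_0^\infty\sigma'(\pm t-L)\,(t/L)^z\,dt .
$$
Let $\theta_k=\arctan(k\pi/L)$. Rotate both contours to the ray $t=r(L+2\pi\mathrm i)$, $r>0$, whose argument is $\theta_2<\pi/2$. The connecting arcs vanish, because $\operatorname{Re}z>-1$ and $\sigma'$ decays exponentially in the real part of its argument.

The poles of $\sigma'$ are the odd multiples of $\pi\mathrm i$. On the new ray, $t-L=(r-1)L+2\pi\mathrm ir$. If $|r-1|\le1/4$, its imaginary part lies in $[3\pi/2,5\pi/2]$. Otherwise its real part has size at least $(\log2)/4$. Also $\operatorname{Re}(-t-L)=-(r+1)L$. Both arguments thus stay a fixed distance from the poles, and $|\sigma'(\pm t-L)|\le Ce^{-L|r-1|}$. Each rotated integral is therefore at most
$$
Ce^{-L\theta_2\omega}\int_0^\infty Le^{-L|r-1|}r^{-1/2}\,dr\le Ce^{-L\theta_2\omega}.
$$

The rotation crosses exactly one pole. It is the double pole of the integrand of $I_+$ at $p=L+\pi\mathrm i$, with residue $-(z/L)(p/L)^{z-1}$. Since $1\le|p/L|\le C$, this residue has modulus at least $c\omega e^{-L\theta_1\omega}$. Hence
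$$
|U_j(\omega)|\ge(c\omega-C)e^{-L\theta_1\omega}.
$$
Since $L\theta_1\le\pi$, this proves the first bound.

For the second bound, substitute $t=L+x$ and let $L\to\infty$. The range $t<L/2$ contributes $O(Le^{-L/2})$. On the remaining range, the integrand is dominated by $\sqrt2\,\sigma'(x)$. It converges to $\sigma'(x)e^{\mathrm i\omega x}$, uniformly for $|\omega|\le\omega_0$. Thus $U_j$ converges uniformly on $[-\omega_0,\omega_0]$ to $\pi\omega/\sinh(\pi\omega)>0$. This settles all but finitely many $n$.

For each remaining $n$, the function $U_j$ is holomorphic near the real axis. By the first bound, it is not identically zero. It therefore has finitely many zeros in $[-\omega_0,\omega_0]$, each of finite order. Choose $\gamma_0$ below the reciprocals of these finitely many orders. ∎

*Proof of Lemma 4.2.* For $s=1/2+\mathrm i\xi$ and $j\in\{0,1\}$, define
$$
\mathcal M_jf(\xi)=\int_{\mathbb R}f(t)\operatorname{sgn}(t)^j|t|^{-1-s}dt,\qquad\nu_j(\xi)=\sum_{l:\lambda_l\ne0}c_l\operatorname{sgn}(\lambda_l)^j|\lambda_l|^s .
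$$
Let $f$ be $K$-regular. By Schwarz's lemma, $|f(\lambda)|\le K^2\min\{1,|\lambda|\}$ on its domain. This domain contains all rays within the angle $\theta=1/(3\log N)$ of the real axis. Rotating the two half-lines by this angle gives $|\mathcal M_jf(\xi)|\le8K^2e^{-\theta|\xi|}$. Mellin inversion on each half-line then yields
$$
\Big|\sum_lc_lf(\lambda_l)\Big|=\Big|\frac1{4\pi}\sum_j\int\mathcal M_jf(\xi)\,\nu_j(\xi)\,d\xi\Big|\le K^2\sum_j\int e^{-\theta|\xi|}|\nu_j(\xi)|\,d\xi . \tag{11}
$$

We next bound $\nu_j$. The function $g(t)=\sum_lc_l\chi(\lambda_lt)$ satisfies $\mathcal M_jg=\nu_j\,\mathcal M_j\chi$. We have $|g(t)|\le K^{O(1)}\min\{1,|t|\}$ everywhere, and $|g(t)|\le\eta$ for $|t|\le1/\eta$. Splitting the integral at $|t|=\eta$ and $|t|=1/\eta$ gives $|\mathcal M_jg|\le K^{O(1)}\sqrt\eta$.

Let $k(t)=\sigma(t-L)-\sigma(-L)$. Integration by parts gives $|s\,\mathcal M_jk(\xi)|=L^{-1/2}|U_j(\xi/L)|$. Moreover,
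$$
\mathcal M_j\phi_n=(2^s-1)\mathcal M_jk,\qquad\mathcal M_j\psi_n=s(s-1)\mathcal M_j\phi_n,
$$
and $|2^s-1|\ge\sqrt2-1$. For either choice of $\chi$, it follows that
$$
|\nu_j(\xi)|\le K^{O(1)}\frac{\sqrt\eta\,(1+|\xi|)}{|U_j(\xi/L)|}.
$$
We also have $|\nu_j|\le K^{3/2}$. For any $\gamma\in[0,1]$, the weighted geometric mean of these two bounds gives
$$
|\nu_j(\xi)|\le K^{O(1)}\eta^{\gamma/2}(1+|\xi|)\,|U_j(\xi/L)|^{-\gamma}.
$$

Take $\gamma=\min\{\gamma_0,\theta L/(2\pi)\}$, which is at least $c\log n/\log N$. Insert the last bound into (11) and apply Lemma A.1. For $|\xi|\ge\omega_0L$, we have $|U_j(\xi/L)|^{-\gamma}\le Ce^{\theta|\xi|/2}$. For $|\xi|\le\omega_0L$, we use $|U_j|^{-\gamma}\le1+|U_j|^{-\gamma_0}$. Therefore
$$
\int e^{-\theta|\xi|}(1+|\xi|)\,|U_j(\xi/L)|^{-\gamma}d\xi=O(\log^2N),
$$
and (11) is at most $K^{O(1)}\eta^{\gamma/2}$. ∎

## B Random Directions

This section proves Lemma 4.6. We first show that two matrices with nearly parallel images at every vector are nearly proportional, unless the first has nearly rank one. We write $x\wedge y$ for the exterior product. Its norm is the area of the parallelogram spanned by $x$ and $y$.

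**Lemma B.1 (Nearly parallel images).** *Let $A\ne0$ and $\omega=\sup_{\|q\|\le1}\|Aq\wedge A'q\|$. There is a real $t$ with $\sigma_2(A)\,\|A'-tA\|\le11\omega$.*

*Proof.* We may assume $d\ge2$ and $\|A\|=1$. Let $x_1,x_2$ be the first two right singular vectors of $A$, and put $y=Ax_1$. Choose $t$ so that $E=A'-tA$ satisfies $y^\top Ex_1=0$. We have $Aq\wedge Eq=Aq\wedge A'q$ for all $q$. Taking $q=x_1$ gives $\|Ex_1\|\le\omega$.

For every unit vector $q$, polarization gives $\|y\wedge Eq+Aq\wedge Ex_1\|\le2\omega$. Hence $\|y\wedge Eq\|\le3\omega$, which means that $\|E-yb^\top\|\le3\omega$ for $b=E^\top y$. It follows that
$$
\sigma_2(A)\,|x_2^\top q|\,|b^\top q|\le|b^\top q|\,\|Aq\wedge y\|\le4\omega .
$$
If $b\neq0$, choose $q$ to bisect the smaller angle between the lines spanned by $x_2$ and $b$. This gives $\sigma_2(A)\|b\|\le8\omega$. Since $\sigma_2(A)\le1$, the claim follows. ∎

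*Proof of Lemma 4.6.* We use the inequality of Carbery and Wright (2001). For a nonzero polynomial $p$ of degree at most two in independent standard Gaussian variables, it states that
$$
\Pr\big(|p|\le t\,(\mathbb Ep^2)^{1/2}\big)\le C\sqrt t\qquad(t>0).
$$
We apply it with $t=K^{-C}$ to $O(H^2)$ polynomials and take a union bound.

Markov's inequality bounds the norms of the four Gaussian vectors. Applying anti-concentration to one coordinate of $q_0$ gives $\|q_0\|\gtrsim1$. Since $\mathbb E\lambda_h^2=\|W_h\|_F^2$, it also gives $|\lambda_h|\gtrsim\|W_h\|$. This proves part 1.

For part 2, condition on $z_0$ and $q_0$. Apply the inequality to the linear forms $z_1^\top(a_h-a_{h'})$ and $q_1^\top(b_h-b_{h'})$.

For part 3, each coordinate of $W_hq\wedge W_{h'}q$ is a quadratic form $q^\top Qq$ with $Q$ symmetric, and $\mathbb E(q_0^\top Qq_0)^2\ge2\|Q\|_F^2$. Applying the inequality to the coordinate with the largest $\|Q\|_F$ gives
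$$
\sup_{\|q\|\le1}\|W_hq\wedge W_{h'}q\|\lesssim\|W_hq_0\wedge W_{h'}q_0\| .
$$
Divide by $|\lambda_h\lambda_{h'}|$ and apply Lemma B.1. We obtain $A_{h'}=tA_h+E$ with
$$
\sigma_2(A_h)\|E\|\lesssim\|a_h\wedge a_{h'}\|\lesssim\|a_h-a_{h'}\| .
$$
Multiplying $A_{h'}=tA_h+E$ by $z_0^\top$ and $q_0$ gives $1=t+z_0^\top Eq_0$. Hence $|t-1|\lesssim\|E\|$ and $\|A_{h'}-A_h\|\lesssim\|E\|$, which proves part 3.

For part 4, a fixed number lies within $w/K^3$ of the shifted grid with probability $2/K^3$. There are at most $2H$ such numbers. With suitable constants, all the failure probabilities sum to at most $1/K$.

Finally, each anti-concentration event compares a polynomial with its own $L^2$ norm. On the bounded region of part 1, the Lipschitz constant of that polynomial is at most $K^{O(1)}$ times this norm. We may therefore round $z_0,q_0$, then $z_1,q_1$, and then the grid shift to $O(\log K)$ bits. This changes the bounds by only constant factors. ∎
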